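\documentclass[letterpaper,12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Posted-Price Proof of the Virtual-Value Bound\\ for Quadratic Perceived Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greenwald, Oyakawa, and Syrgkanis studied auctions in which a payment $p$ is perceived by the bidder as $p^2$. They proved that if a monotone allocation rule $x$ is supported by Myerson's payment formula, then $\E[p]\ge\E[\psi x/p]$ whenever the right-hand side is defined, where $\psi$ is the virtual value. We give a simpler proof. Once $1/p$ is treated as an arbitrary non-increasing weight, the inequality is bilinear, so it need only be checked on two step functions. That check takes one line. The proof needs no regularity, and it covers both finite type spaces and distributions with a positive density on an interval.

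For finite type spaces, we deduce that their heuristic lower bound on revenue is a true bound for every monotone rule that allocates nothing to negative virtual values. We also give short proofs, by standard inequalities, of their Bayesian reduction and their two closed-form solutions.
\end{abstract}

\section{Introduction}

When utilities are linear in payments, Myerson~\cite{Myerson} showed that an auction's expected revenue can be read off its allocation rule, as expected virtual surplus. Greenwald, Oyakawa, and Syrgkanis~\cite{GOS} asked what remains of this when the burden of a payment is convex in its size. Such burdens arise in procurement, where a firm pays in output and each further unit costs more to make. In their running case, a bidder with value $v$ who receives $x$ and pays $p$ has utility $vx-p^2$.

Here Myerson's identity determines $\E[p^2]$, whereas the auctioneer collects $\E[p]$. The substitute found in \cite[Theorem~5.4]{GOS}, for monotone allocation rules with Myerson payments, is the inequality
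\[
\E[p]\ \ge\ \E[\psi x/p].
\]
That paper proves four theorems and does not single one out. We take this inequality as the main one, since the objectives of its virtual-value heuristics are derived from it. We prove the other three as well.

\paragraph{Summary of Results}
The original proof substitutes the payment formula into $\E[p^2/p]$ and exchanges the order of a double sum. It then bounds the denominators, using a separate computation that shows payments to be monotone, and reassembles the terms into virtual values.

Our proof (Theorem~\ref{thm:main}) replaces these calculations by one observation: we may forget that the weight $1/p$ depends on the allocation rule. What is left is linear in the allocation rule and linear in the weight. So we may assume that the allocation rule is a posted price $a$ and that the weight is a cutoff at some $b>a$, and then the theorem follows from $a\le b$. No result of \cite{GOS} or \cite{Myerson} is used. We work with finite type spaces, as \cite{GOS} does, and treat positive densities in Appendix~\ref{app:cont}.

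The authors pass from their theorem to the bound $\E[p]\ge\E[\sqrt{\psi^+x}]$, where $\psi^+=\max\{\psi,0\}$, by assuming that the theorem holds pointwise. They therefore call that bound heuristic. Corollary~\ref{cor:heur} proves it without this assumption, provided that $x$ vanishes wherever $\psi<0$. Without the proviso it can fail.

Their two closed-form solutions \cite[Theorems~7.1 and~7.2]{GOS} were obtained by separate first-order calculations. We obtain both from one application of the inequality of arithmetic and geometric means (Theorem~\ref{thm:closed}). Their Bayesian reduction \cite[Theorem~6.3]{GOS} is included for completeness (Theorem~\ref{thm:bayes}). There we claim no new idea: the proof, like theirs, is Jensen's inequality.

\paragraph{Related Work}
The only earlier proof of the main theorem that we know is the one in \cite{GOS}. In later work~\cite{GOS17}, the same authors give approximation guarantees for simple mechanisms, along with a compact version of their Jensen argument (Lemma~2.5 there). Zhang~\cite{Zhang} characterizes optimal contests with convex effort costs.

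Our ingredients are standard. Bulow and Roberts~\cite{BR} interpreted virtual values as marginal revenues, which is Equation~\eqref{eq:mr} below. Writing a monotone allocation rule as a mixture of posted prices is a familiar route to Myerson's results; see Alaei, \emph{et al.}~\cite[Section~2]{AFHH}. Testing a linear inequality for monotone functions on step functions is classical, as is the proof of H\"older's inequality that we use in Section~\ref{sec:closed}; see Hardy, Littlewood, and P\'olya~\cite{HLP}. Kleinberg and Yuan~\cite{KY} also integrate virtual values against monotone weights, in order to compare revenue with welfare. What we add is the observation that the nonlinear bound of \cite{GOS} is an instance of a bilinear one.

\section{Our Model}

We use the model of \cite{GOS}. There are $n$ bidders with independent types. Bidder $i$'s type $v_i$ lies in a finite set $T_i\subset[0,\infty)$ and has probability mass function $f_i>0$. On reports $\mathbf v$, an auction allocates $x_i(\mathbf v)\ge0$ to bidder $i$ and charges her $p_i(\mathbf v)$. Her \textbf{perceived payment} is $q_i=C_i(p_i)$, and her utility is $v_ix_i-q_i$. Except in Section~\ref{sec:bayes}, we take $C_i(p)=p^2$. \textbf{Revenue} is $\E[\sum_i p_i]$. The auction is \textbf{ex-post feasible} if $\sum_i x_i(\mathbf v)\le1$ for all $\mathbf v$.

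Call a pair $(x,q)$ of functions on $T_i$ \textbf{truthful} if
\[
v\,x(v)-q(v)\ \ge\ \max\{0,\ v\,x(r)-q(r)\}\qquad\text{for all }v,r\in T_i.
\]
This combines incentive compatibility and individual rationality. The \textbf{robust} problem is to maximize revenue over ex-post feasible auctions in which the pair $(x_i(\cdot,\mathbf v_{-i}),q_i(\cdot,\mathbf v_{-i}))$ is truthful for all $i$ and $\mathbf v_{-i}$. The \textbf{Bayesian} problem requires truthfulness only of the interim pairs $(\hat x_i,\hat q_i)$, where a hat denotes expectation conditional on $v_i$.

\section{Myerson's Payment Formula}

Fix a bidder and the reports of the others, and drop both from the notation. Her types are $T=\{z_1<\dots<z_M\}$, and expectations are over her type $v$. A rule $x:T\to[0,\infty)$ is \textbf{monotone} if it is non-decreasing. Myerson's formula assigns to it the perceived payment
\begin{equation}\label{eq:pay}
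Q[x](z_k)=z_k\,x(z_k)-\sum_{j<k}(z_{j+1}-z_j)\,x(z_j).
\end{equation}

The map $Q$ is linear. For $a\in T$, it sends the \textbf{posted price} $\ind{v\ge a}$ to $a\ind{v\ge a}$. So if a monotone rule $x$ jumps by $c_a\ge0$ at $a$, with $c_{z_1}=x(z_1)$, then
\begin{equation}\label{eq:mix}
x(v)=\sum_{a\in T}c_a\ind{v\ge a},\qquad Q[x](v)=\sum_{a\in T}c_a\,a\ind{v\ge a}.
\end{equation}
In particular, $Q[x]$ is non-negative and non-decreasing.

\section{Robust Revenue Maximization}

\subsection{Virtual Values}

Let $S(a)=\Pr[v\ge a]$. Let $z_{M+1}$ be any number above $z_M$, so that $S(z_{M+1})=0$. The \textbf{virtual value} of type $z_k$ is
\[
\psi(z_k)=z_k-(z_{k+1}-z_k)\,\frac{S(z_{k+1})}{f(z_k)}.
\]
Equivalently, $f(z_k)\psi(z_k)=z_kS(z_k)-z_{k+1}S(z_{k+1})$. Hence, for $a<b$ in $\{z_1,\dots,z_{M+1}\}$,
\begin{equation}\label{eq:mr}
\E\big[\psi\,\ind{a\le v<b}\big]=aS(a)-bS(b).
\end{equation}

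\subsection{The Lower Bound}

We read $0/0$ as $0$. Thus $\psi x/p$ is defined as long as $\psi x=0$ wherever $p=0$.

\begin{theorem}[{\cite[Theorem~5.4]{GOS}}]\label{thm:main}
Let $x$ be monotone, and let $p=\sqrt{Q[x]}$. Then, whenever the right-hand side is defined,
\[
\E[p]\ \ge\ \E\left[\frac{\psi x}{p}\right].
\]
\end{theorem}

\begin{proof}
We show that every non-increasing weight $w:T\to[0,\infty)$ satisfies
\begin{equation}\label{eq:weight}
\E\big[w\,Q[x]\big]\ \ge\ \E[w\,\psi x].
\end{equation}
Both sides are linear in $x$ and linear in $w$. The rule $x$ is a non-negative combination of steps $\ind{v\ge a}$, and $w$ is a non-negative combination of steps $\ind{v<b}$, with $a,b\in\{z_1,\dots,z_{M+1}\}$. So we may take $x=\ind{v\ge a}$ and $w=\ind{v<b}$. If $b\le a$, both sides vanish. Otherwise, by Equation~\eqref{eq:mr},
\[
\E\big[w\,Q[x]\big]=aS(a)-aS(b)\ \ge\ aS(a)-bS(b)=\E[w\,\psi x].
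\]
Now $p$ is non-decreasing, so for $\epsilon>0$ we may use $w=1/(p+\epsilon)$:
\begin{equation}\label{eq:eps}
\E[p]\ \ge\ \E\left[\frac{p^2}{p+\epsilon}\right]\ \ge\ \E\left[\frac{\psi x}{p+\epsilon}\right].
\end{equation}
Let $\epsilon\to0$.
\end{proof}

\begin{remark}
These are the hypotheses of the original theorem. Monotonicity and the payment formula are how \cite[Theorem~3.1 and Corollary~3.3]{GOS} describe truthful auctions, and the original proof uses both. With finite types, truthfulness alone would not suffice: $T=\{1\}$, $x=1$, $p=1/2$ is truthful and violates the bound. By Equation~\eqref{eq:mix}, the ratio $\psi x/p$ can be undefined only if type $0$ receives a positive allocation. Equation~\eqref{eq:eps} holds even then.
\end{remark}

\subsection{The Heuristic Lower Bound}

\begin{corollary}\label{cor:heur}
Let $x$ be monotone, let $p=\sqrt{Q[x]}$, and suppose that $x=0$ wherever $\psi<0$. Then $\E[p]\ge\E[\sqrt{\psi^+x}]$.
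\end{corollary}

\begin{proof}
Here $\psi^+x=\psi x$, so $2\sqrt{\psi^+x}\le(p+\epsilon)+\psi x/(p+\epsilon)$ for every $\epsilon>0$. By Equation~\eqref{eq:eps}, the right-hand side has expectation at most $2\E[p]+\epsilon$.
\end{proof}

\begin{example}
Let $x\equiv1$. If $v$ is uniform on $\{1,2\}$, then $p\equiv1$ and the virtual values are $0$ and $2$. The pointwise assumption $p^2\ge\psi x$ of \cite{GOS} fails at $v=2$, but Corollary~\ref{cor:heur} applies. If instead $v$ is uniform on $\{0,1\}$, then $p\equiv0$ and the virtual values are $-1$ and $1$. Now $\E[\sqrt{\psi^+x}]=1/2>\E[p]$, so the condition on negative virtual values cannot be dropped. \qed
\end{example}

\section{Bayesian Revenue Maximization}\label{sec:bayes}

In this section, each $C_i$ may be any convex function that vanishes at $0$ and is strictly increasing on $[0,\infty)$. We write $C_i^{-1}$ for its inverse on $[0,\infty)$. We first recall, with proof, the standard finite-type form of Myerson's characterization~\cite{Myerson}.

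\begin{lemma}\label{lem:char}
Let $x:T\to[0,\infty)$. If $x$ is monotone, then $(x,Q[x])$ is truthful. If $(x,q)$ is truthful, then $x$ is monotone and $q\le Q[x]$.
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:mix}, under $(x,Q[x])$ a type $v$ who reports $r$ has utility $\sum_{a\le r}c_a(v-a)$. This is largest at $r=v$, where it is non-negative.

If $(x,q)$ is truthful, the utility $u(v)=vx(v)-q(v)$ satisfies
\[
(z_{j+1}-z_j)\,x(z_j)\ \le\ u(z_{j+1})-u(z_j)\ \le\ (z_{j+1}-z_j)\,x(z_{j+1})\qquad(j<M).
\]
So $x$ is monotone. Summing the left inequality over $j<k$ and using $u(z_1)\ge0$ gives $q(z_k)\le Q[x](z_k)$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~6.3 and Remark~6.4]{GOS}}]\label{thm:bayes}
Maximize $\sum_i\E[h_i(v_i)]$, where $h_i=C_i^{-1}(Q[\hat x_i])$, over all ex-post feasible allocation rules with monotone interim rules $\hat x_i$. A maximizer, together with the payments $p_i(\mathbf v)=h_i(v_i)$, solves the Bayesian problem. Thus $\sum_i|T_i|$ payment variables suffice.
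\end{theorem}

\begin{proof}
A maximizer exists by compactness, and by Lemma~\ref{lem:char} its interim pairs are truthful. Consider any auction, possibly randomized, that is feasible for the Bayesian problem. By Lemma~\ref{lem:char}, its expected allocation rule is feasible for the program. For the corresponding $h_i$, Jensen's inequality and the same lemma give
\[
C_i(\hat p_i)\ \le\ \hat q_i\ \le\ Q[\hat x_i]=C_i(h_i).
\]
Hence $\hat p_i\le h_i$, and the auction's revenue is at most the value of the program.
\end{proof}

\section{Closed-Form Solutions}\label{sec:closed}

Both programs that are solved in \cite[Section~7]{GOS} have the following form.

\begin{theorem}\label{thm:closed}
Let $0<\alpha<1$. For $j$ in a finite set, let $m_j>0$ and $d_j\ge0$, with some $d_j>0$. Subject to $y\ge0$ and $\sum_jm_jy_j\le1$, the unique maximizer of $\sum_jm_j(d_jy_j)^\alpha$ is
\[
y_j^*=\frac{d_j^{\alpha/(1-\alpha)}}{Z},\qquad\text{where } Z=\sum_km_kd_k^{\alpha/(1-\alpha)}.
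\]
\end{theorem}

\begin{proof}
We have $\sum_jm_jy_j^*=1$ and $d_j^\alpha=(Zy_j^*)^{1-\alpha}$. By the weighted inequality of arithmetic and geometric means, the objective divided by $Z^{1-\alpha}$ is
\[
\sum_jm_j\,(y_j^*)^{1-\alpha}y_j^\alpha\ \le\ \sum_jm_j\big((1-\alpha)y_j^*+\alpha y_j\big)\ \le\ 1.
\]
Equality holds throughout if and only if $y=y^*$.
\end{proof}

For the relaxed ex-ante program, let $j$ range over pairs $(i,z)$ with $z\in T_i$, and take $m_j=f_i(z)$, $d_j=\psi_i^+(z)$, and $\alpha=1/2$. If some virtual value is positive, the solution is
\[
\hat x_i(z)=\frac{\psi_i^+(z)}{\sum_k\E[\psi_k^+(v_k)]}.
\]
If the distributions are \textbf{regular}, meaning that each $\psi_i$ is non-decreasing, then this rule is monotone, and Lemma~\ref{lem:char} supplies truthful interim payments. This is \cite[Theorem~7.1]{GOS}.

For the pointwise program, let $j$ range over bidders, take $m_j=1$, and let $d_j$ be the positive part of bidder $j$'s coefficient. The constraints $y_j\le1$ are implied by the others. This is \cite[Theorem~7.2]{GOS}.

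With $\alpha=1/2$ and virtual values as coefficients, the pointwise solution is the allocation rule of \cite[Algorithm~9]{GOS}. We can now prove that its revenue is at least its objective value, as was observed experimentally in \cite[Section~8.6]{GOS}.

\begin{corollary}
Suppose that the types are finite and regular and that perceived payments are quadratic. Allocate $x_i(\mathbf v)=\psi_i^+(v_i)/\sum_k\psi_k^+(v_k)$, and charge $p_i(\cdot,\mathbf v_{-i})=\sqrt{Q[x_i(\cdot,\mathbf v_{-i})]}$. This auction is feasible for the robust problem, and its revenue is at least $\E\big[\sqrt{\sum_k\psi_k^+(v_k)}\,\big]$.
\end{corollary}

\begin{proof}
The allocations sum to at most $1$. Each $x_i(\cdot,\mathbf v_{-i})$ is monotone and vanishes where $\psi_i<0$. Apply Lemma~\ref{lem:char} and Corollary~\ref{cor:heur}, average over $\mathbf v_{-i}$, and use $\sum_i\sqrt{\psi_i^+x_i}=\sqrt{\sum_k\psi_k^+}$.
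\end{proof}

\section{Conclusion and Future Work}

For monotone rules with Myerson payments, the lower bound of \cite{GOS} comes from one fact: the average virtual value over an interval of types is at most the interval's left endpoint. The quadratic form of perceived payments enters only through the choice of weight. Corollary~\ref{cor:heur} bounds the revenue of the virtual-value heuristics from below, but we have not compared that bound with the optimal revenue. Doing so for natural classes of distributions would give approximation guarantees for those heuristics.

\appendix

\section{Continuous Types}\label{app:cont}

Let $v$ have a density $f$ that is positive on an interval $T$ with left endpoint $\ell\ge0$, and zero elsewhere. Put $\psi(v)=v-S(v)/f(v)$. For monotone $x:T\to[0,1]$, put $Q[x](v)=vx(v)-\int_\ell^vx(t)\,dt$. Theorem~\ref{thm:main} holds as stated, where ``defined'' now also excludes an expectation of the form $\infty-\infty$. The proof is the same, with integrals in place of sums.

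The function $vS(v)$ is locally absolutely continuous, with derivative $-\psi f$ almost everywhere on $T$. So Equation~\eqref{eq:mr} holds for $\ell\le a<b<\infty$. Next, $x=\int_0^1\ind{x>s}\,ds$. Each non-zero integrand is a step $\ind{v\ge a}$ or $\ind{v>a}$, which $Q$ multiplies by $a$. This replaces Equation~\eqref{eq:mix} and shows that $p$ is non-decreasing.

Let $w\ge0$ be bounded, non-increasing, and zero above some $N$. Then $w=\int_0^{\sup w}\ind{w>t}\,dt$ is a mixture of cutoffs at points $b\le N$. Single points have probability zero, and $|\psi|f\le Nf+1$ is integrable on $T\cap[0,N]$. So Fubini's theorem reduces Equation~\eqref{eq:weight} to the two-step case already checked.

Finally, take $w_N=\ind{v<N}/(p+1/N)$, which gives $\E[p]\ge\E[w_N\psi x]$. As $N\to\infty$, the weights $w_N$ increase to $1/p$. Monotone convergence, applied to the positive and negative parts of $\psi x$, completes the proof.

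\end{document}
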